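# A Short Proof of Suppes' Theorem on Successive Responses in a Continuum

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The purpose of this note is to simplify the proof of the principal sequential result of Suppes [7], who adapted the stimulus sampling theory of Estes [2] to responses ranging over an interval. No theorem of [7] is labelled the main one. I give that place to its Theorem 8, which distinguishes the theory from the linear model of [6] and underlies the proposed estimate of the learning parameter. The other natural candidate, the Markov Theorem, is also proved below.

In the experiment a subject repeatedly predicts a point of an interval and is then shown the correct point, called the reinforcement. With a single stimulus, the theory says that the subject stores one point and responds with a random perturbation of it. After each trial conditioning is effective with probability $\theta$, in which case the reinforcement replaces the stored point. Suppes' Theorem 8 gives the limiting joint distribution of two successive responses when there is one stimulus, $\theta>0$, and each reinforcement is drawn from a fixed distribution independently of the past.

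The proof in [7] expands the joint probability as a fivefold integral and factors the integrand by the axioms. It then passes to the limit with the help of three earlier results: a formula for the response density, a recursion for the density of the stored point, and an asymptotic theorem. Suppes and Zinnes [9] derive sequential statistics for other schedules, and the theorem reappears in [8], but I know of no published proof simpler than the original.

The proof given here asks only *which reinforcement each response is a perturbation of*. Once conditioning has been effective for the first time, two successive responses come from different reinforcements with probability $\theta$, and from the same one with probability $1-\theta$. These two cases are the two terms of Suppes' formula. No density, recursion or preliminary limit theorem is used, and an error bound comes with the proof.

The tools are old. Generating a process from independent random variables is standard; see Diaconis and Freedman [1], and Norman [5] for learning models as iterations of randomly chosen operators. The stored point follows the "keep or redraw" scheme of Jacobs and Lewis [3], [4], and I borrow from their work the idea of viewing such a process as an independent sequence read at random indices. What is offered here is the application of these ideas to Suppes' theorems.

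Section 2 states the axioms, and Section 3 represents the process by independent variables. Section 4 proves the main result, Theorem 4, using only that representation. Section 5 and the Appendix apply the same argument to several stimuli and to the linear model.

## 2. Axioms.

Let $I=[a,b]$ be the interval of responses and $S$ the finite set of stimuli. All sets and functions below are Borel. At the start of trial $n$, stimulus $s$ has a stored point $Z_{s,n}\in I$, and we write $Z_n=(Z_{s,n})_{s\in S}$. The distribution of $Z_1$ is arbitrary.

On trial $n$, let $S_n$ be the sampled stimulus, $X_n$ the response, $Y_n$ the reinforcement, and $D_n$ the indicator of effective conditioning. A trial without reinforcement is coded by $Y_n=b+1$. The *past* of a variable consists of all variables preceding it in the list

$$Z_1,\ S_1,\ X_1,\ Y_1,\ D_1,\ Z_2,\ S_2,\ X_2,\ Y_2,\ D_2,\ \dots$$

**CONDITIONING AXIOMS**

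**Ca.** Each stimulus $s$ has smearing distributions $K_s(\cdot\,;z)$ on $I$, measurable in $z\in I$ and the same on all trials.

**Cb.** Given its past, $D_n$ equals $1$ with probability $\theta$, and $0$ otherwise.

**Cc.** If $D_n=1$ and $Y_n\in I$, then $Z_{n+1}$ is $Z_n$ with coordinate $S_n$ replaced by $Y_n$. Otherwise $Z_{n+1}=Z_n$.

**SAMPLING AXIOM**

**S.** Given its past, $S_n$ equals $s$ with a prescribed probability $\sigma_n(s)$.

**RESPONSE AXIOM**

**R.** Given its past, $X_n$ has distribution $K_s(\cdot\,;Z_{s,n})$, where $s=S_n$.

These are Axioms C1–C5, S1–S2 and R1–R2 of [7], written as conditional distributions, as they are used in the proofs there. The requirements on the mode, variance and smoothness of $K_s$ are dropped, since we never need them.

The experimenter chooses a *schedule*, that is, the distribution of each $Y_n$ given its past. The conditional distribution of every variable in the list is then specified. Hence **the axioms, the schedule and the distribution of $Z_1$ determine the distribution of the whole process**, and we may compute with any realization we please.

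## 3. General Theorems.

The quantile function of a distribution $\mu$ on the line is

$$Q(u)=\min\{x:\mu((-\infty,x])\ge u\},\qquad 0<u<1 .$$

We have $Q(u)\le x$ exactly when $u\le\mu((-\infty,x])$. Thus $Q(U)$ has distribution $\mu$ when $U$ is uniform on $(0,1)$, and $Q$ is jointly measurable in $u$ and any parameter on which $\mu$ depends measurably. Let $h_s(z,\cdot)$ be the quantile function of $K_s(\cdot\,;z)$.

**Theorem 1 (Representation Theorem).** *For any schedule the process may be realized as follows. Take $Z_1$ and all the variables $S_n,U_n,V_n,D_n$ $(n\ge1)$ mutually independent, with $S_n$ distributed according to $\sigma_n$, with $U_n,V_n$ uniform on $(0,1)$, and with $D_n$ Bernoulli with mean $\theta$. Put*

$$X_n=h_s(Z_{s,n},U_n),\qquad s=S_n. \tag{1}$$

*Let $Y_n$ be the $V_n$-quantile of the distribution prescribed by the schedule, and define $Z_{n+1}$ by Axiom Cc.*

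**Proof:** Each of $S_n,U_n,V_n,D_n$ is independent of everything constructed before it is used. So $S_n,X_n,Y_n,D_n$ have the required distributions given their pasts. Q.E.D.

We use this realization from now on. The next two theorems recover Theorems 1–4 of [7]. Neither is needed in Section 4.

**Theorem 2 (Markov Theorem).** *Suppose that the distribution of $Y_n$ given its past depends only on $X_n$, and not on $n$. Then, for any finite number of stimuli, $Z_1,Z_2,\dots$ is a Markov process. It is homogeneous in time if $\sigma_n$ does not depend on $n$.*

**Proof:** By construction $Z_{n+1}=\Phi(Z_n,\xi_n)$ for one fixed function $\Phi$, where $\xi_n=(S_n,U_n,V_n,D_n)$ is independent of $(Z_1,\dots,Z_n)$. Given $Z_1=z_1,\dots,Z_n=z_n$, therefore, $Z_{n+1}$ is distributed as $\Phi(z_n,\xi_n)$. This distribution depends only on $z_n$ and $\sigma_n$. Q.E.D.

Let $R_n$, $F_n$ and $G_{s,n}$ be the distributions of $X_n$, $Y_n$ and $Z_{s,n}$. When there is only one stimulus we omit the subscript $s$.

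**Theorem 3.** *For any schedule,*

$$R_n(A)=\sum_s\sigma_n(s)\int K_s(A;z)\,G_{s,n}(dz). \tag{2}$$

*If there is one stimulus and every trial is reinforced, then*

$$G_{n+1}=(1-\theta)G_n+\theta F_n,\qquad R_{n+1}(A)=(1-\theta)R_n(A)+\theta\int K(A;y)\,F_n(dy). \tag{3}$$

**Proof:** Equation (2) follows from (1) because $S_n,Z_n,U_n$ are independent. With one stimulus, $D_n$ selects $Z_{n+1}$ from the pair $(Z_n,Y_n)$ and is independent of that pair. This gives the first recursion, and integrating $K(A;\cdot)$ against it gives the second. Q.E.D.

## 4. Noncontingent Reinforcement.

As in the corresponding section of [7], there is now one stimulus, and each $Y_n$ has, given its past, a fixed distribution $F$ on $I$. For $A,B\subseteq I$ put

$$R(A)=\int K(A;y)\,F(dy),\qquad \Gamma(A,B)=\int K(A;y)K(B;y)\,F(dy). \tag{4}$$

**Theorem 4 (Successive Response Theorem).** *Assume one stimulus, noncontingent reinforcement and $0<\theta\le1$. For every initial distribution, all $A,B\subseteq I$ and all $n\ge2$,*

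$$\Big|\,P(X_{n+1}\in A,\ X_n\in B)-\big[\theta R(A)R(B)+(1-\theta)\Gamma(A,B)\big]\Big|\le(1-\theta)^{n-1}. \tag{5}$$

**Proof:** Each $Y_t$ is now a function of $V_t$ alone, so all the $Y$'s, $U$'s and $D$'s are independent. Let $E$ be the event that $D_t=1$ for some $t<n$. Condition on values of $D_1,\dots,D_n$ for which $E$ occurs; this leaves the joint distribution of the $Y$'s and $U$'s unchanged. If $t$ is the last trial before $n$ with $D_t=1$, then

$$X_n=h(Y_t,U_n).$$

- If $D_n=1$, then $X_{n+1}=h(Y_n,U_{n+1})$. The two responses are independent, each with distribution $R$, so the event in (5) has probability $R(A)R(B)$.
- If $D_n=0$, then $X_{n+1}=h(Y_t,U_{n+1})$. Given $Y_t=y$ the two responses are independent, each with distribution $K(\cdot\,;y)$, so the event has probability $\Gamma(A,B)$.

Since $D_n$ is independent of $E$, the bracket in (5) is exactly the probability of the event given $E$. Conditioning on $E$ changes a probability by at most $1-P(E)=(1-\theta)^{n-1}$. Q.E.D.

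To read off Suppes' statement, first take $A=I$. The bracket becomes $R(B)$, so $R=\lim R_n$. Thus our $R$ is his asymptotic response distribution (his Theorem 6). Now let $K$ and $F$ have densities $k$ and $f$, as he assumes, and write $R(c)=R([a,c])$. Taking $A=[a,c]$, with $B=[a,c]$ or $B=[c,b]$, gives his equations (20) and (21).

**Corollary (Theorem 8 of [7]).** *Under the hypotheses of Theorem 4, if the densities $k$ and $f$ exist, then*

$$\lim_{n\to\infty}P(a\le X_{n+1}\le c,\ a\le X_n\le c)=\theta R(c)^2+(1-\theta)\int_a^b\!\!\int_a^c\!\!\int_a^c k(x;z)k(x';z)f(z)\,dx\,dx'\,dz,$$

$$\lim_{n\to\infty}P(a\le X_{n+1}\le c,\ c\le X_n\le b)=\theta R(c)\big(1-R(c)\big)+(1-\theta)\int_a^b\!\!\int_c^b\!\!\int_a^c k(x;z)k(x';z)f(z)\,dx\,dx'\,dz.$$

The condition $\theta>0$ is tacit in [7] and cannot be removed. When $\theta=0$ the stored point never moves, and the responses do not depend on $F$.

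The same two cases also give the statistics that involve the preceding reinforcement.

**Theorem 5.** *With one stimulus and noncontingent reinforcement, for all $n\ge1$ and $A,B,C\subseteq I$,*

$$P(X_{n+1}\in A,\ Y_n\in C,\ X_n\in B)=\theta R_n(B)\int_C K(A;y)\,F(dy)+(1-\theta)F(C)\int K(A;z)K(B;z)\,G_n(dz). \tag{6}$$

**Proof:** The variables $Z_n,U_n,Y_n,D_n,U_{n+1}$ are independent, and $X_n=h(Z_n,U_n)$. If $D_n=1$, then $X_{n+1}=h(Y_n,U_{n+1})$, so $(X_{n+1},Y_n)$ is independent of $X_n$. This gives the first term. If $D_n=0$, then $X_{n+1}=h(Z_n,U_{n+1})$, so $(X_{n+1},X_n)$ is independent of $Y_n$. This gives the second. Q.E.D.

Dividing (6) by $F(C)R_n(B)$, when this is positive, yields Theorem 11 of [7]. The case $B=I$ is Theorem 10 of [7].

## 5. Simple Discrimination.

Now allow finitely many stimuli. Suppose that stimulus $s$ is presented with a constant probability $\sigma(s)>0$, and that $Y_n$, given its past, has a distribution $F^s$ on $I$ depending only on $s=S_n$. Define $R^s$ and $\Gamma^s$ by (4), using $K_s$ and $F^s$, and put $\bar R=\sum_s\sigma(s)R^s$.

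**Theorem 6.** *Under these assumptions, if $\theta>0$, then*

$$\lim_{n\to\infty}P(X_{n+1}\in A,\ X_n\in B)=\bar R(A)\bar R(B)+(1-\theta)\sum_s\sigma(s)^2\big[\Gamma^s(A,B)-R^s(A)R^s(B)\big]. \tag{7}$$

**Proof:** Let $E$ be the event that every stimulus has been sampled and effectively conditioned before trial $n$. It is independent of $(S_n,S_{n+1},D_n)$, and

$$1-P(E)\le\sum_s(1-\theta\sigma(s))^{n-1}\to0 .$$

Condition on values of $S_1,\dots,S_{n+1}$ and $D_1,\dots,D_n$ for which $E$ occurs, with $S_n=s$ and $S_{n+1}=s'$. Then $Y_1,\dots,Y_n$ are independent of each other and of the $U$'s, and $Y_t$ has distribution $F^{S_t}$.

Each of the two responses is a perturbation of the last effective reinforcement of its own stimulus. These reinforcements come from the same trial exactly when $s'=s$ and $D_n=0$. The probability of the event in (7) is $\Gamma^s(A,B)$ in that case, and $R^{s'}(A)R^s(B)$ otherwise. Averaging shows that the right side of (7) is exactly the probability given $E$. Q.E.D.

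When all the $F^s$ coincide, (7) covers noncontingent reinforcement without the restriction to one stimulus.

## APPENDIX

The Appendix of [7] obtains the analogue of Theorem 8 for the linear model through a recursion for cross-moments. The argument of Section 4 replaces that recursion by a geometric series.

In the linear model the distribution $M_n$ of $X_n$, given all earlier responses and reinforcements, satisfies

$$M_{n+1}=(1-\theta)M_n+\theta K(\cdot\,;Y_n),$$

with $M_1$ fixed. Writing $q=1-\theta$, we have

$$M_n=q^{n-1}M_1+\sum_{t=1}^{n-1}\theta q^{n-1-t}K(\cdot\,;Y_t). \tag{8}$$

**Theorem.** *In the linear model with noncontingent reinforcement and $0<\theta\le1$,*

$$\lim_{n\to\infty}P(X_{n+1}\in A,\ X_n\in B)=(1-p)R(A)R(B)+p\,\Gamma(A,B),\qquad p=\frac{\theta(1-\theta)}{2-\theta}. \tag{9}$$

**Proof:** Take all $Y_n,U_n,T_n$ mutually independent, with $Y_n$ distributed according to $F$, with $U_n$ uniform, and with

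$$P(T_n=0)=q^{n-1},\qquad P(T_n=t)=\theta q^{n-1-t}\quad(1\le t<n).$$

Put $X_n=h(Y_{T_n},U_n)$ if $T_n\ge1$, and let $X_n$ be the $U_n$-quantile of $M_1$ if $T_n=0$. By (8) this realizes the model.

The probability that $T_n$ or $T_{n+1}$ is zero tends to $0$. Given positive values of both, the event in (9) has probability $R(A)R(B)$ if they differ and $\Gamma(A,B)$ if they agree, as in Theorem 4. Finally,

$$P(T_n=T_{n+1}\ge1)=\sum_{j=0}^{n-2}\theta q^{j}\cdot\theta q^{j+1}\ \longrightarrow\ \frac{\theta^2q}{1-q^2}=p .$$

Q.E.D.

Equation (9) is equation (48) of [7] with its terms collected. For this statistic the two models differ only in the limiting probability that successive responses come from the same reinforcement. That probability is $1-\theta$ in the one-stimulus model and $\theta(1-\theta)/(2-\theta)$ in the linear model.
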